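# Simple Recourse beyond Quadratic Costs: Stability of Solution Sets with Sharp Worst-Case Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the solution set of a convex stochastic program with simple recourse when the demand distribution is perturbed. The unperturbed solution set is assumed to be nonempty and bounded, the two recourse costs of each component to have a positive sum, and the marginal densities to be bounded away from zero near the optimal tender. For convex quadratic costs on a polyhedron, Gröwe and Römisch proved Hausdorff stability with Hölder exponent 1/2 in the $L_1$-distance of the marginal distribution functions. We obtain the same exponent when the cost is a cubic that is convex on the polyhedron, plus finitely many arbitrary continuous convex functions of linear forms. If the cubic is replaced by a globally convex polynomial of degree $\gamma_0\ge2$, and globally convex polynomial constraints of degrees $\gamma_1,\dots,\gamma_k\ge2$ are added, we obtain the exponent $1/(\max\{2,\gamma_0-1\}\gamma_1\cdots\gamma_k)$. It is best possible for every choice of even degrees. For bounded feasible sets we derive convergence rates for estimated solution sets.

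## 1 Introduction

Dispatching electric power against an uncertain demand leads to a stochastic program with simple recourse, with generation cost $g$, feasible set $C$ and demand distribution $\mu$. Let $\psi(\mu)$ be its solution set, $d_H$ the Hausdorff distance, and $d$ the $L_1$-distance of the marginal distribution functions. The main result of Gröwe and Römisch [6, Theorem 3.5] is the local estimate
$$d_H(\psi(\mu),\psi(\nu))\le L\,d(\mu,\nu)^{1/2}.\tag{1.1}$$
It requires a nonempty bounded solution set and positivity conditions on the recourse costs and on the densities near the optimal tender. We keep these assumptions throughout. It also requires $g$ to be convex quadratic and $C$ to be polyhedral, and it fails for general convex data [6, Remark 3.6]. This raises two questions:

(1) For which other costs and constraints does (1.1) hold?

(2) Which exponent takes the place of 1/2 when it does not?

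Römisch and Schultz treated complete recourse in [12], and in [13] they proved a Lipschitz estimate in a Kolmogorov-type distance; see also [3]. To our knowledge, the Hausdorff estimates for recourse models with nonunique solutions still require quadratic costs and linear constraints. They rest on the Lipschitz behaviour of parametric quadratic programs (cf. [9]). For other data there are one-sided estimates under a growth condition [11], [15], and estimates for approximate solution sets [14]. Growth conditions for polynomial data follow from error bounds [2], [18]; the tight exponent $\gamma^{-m}$ for convex systems of degree $\gamma$ in $m$ variables is given in [19]. For qualitative continuity of parametric convex programs we refer to [1].

Our main result is Theorem 3.4. It needs neither uniqueness of solutions nor a constraint qualification, and it has the following consequences.

- On a polyhedron, (1.1) holds if $g$ is a convex cubic plus finitely many arbitrary continuous convex functions of linear forms. These functions may have kinks or be flat to infinite order, so no Hölder growth condition need hold. A quartic that is convex only on the polyhedron can destroy Hausdorff continuity.
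- Suppose the polynomial part of $g$ has degree $\gamma_0\ge2$, there are $k$ polynomial constraints of degrees $\gamma_1,\dots,\gamma_k\ge2$, and all these polynomials are convex on the whole space. Then (1.1) holds with the exponent
$$\frac1{\max\{2,\gamma_0-1\}\,\gamma_1\cdots\gamma_k},\tag{1.2}$$
which is best possible for every choice of even degrees. Already for $k=0$ and $\gamma_0\ge4$, it exceeds the exponent $1/\gamma_0$ that the growth of the objective provides.
- Each of these estimates also holds in the Kolmogorov distance, with twice the exponent.

Section 2 describes the class of models. Section 3 contains the stability theorem and the examples showing its sharpness. In Section 4 we derive rates for estimated solution sets and a lower bound valid for all estimators.

## 2 A dispatch model with nonquadratic costs and nonlinear constraints

Let $\mathcal M$ be the set of Borel probability measures on $\mathbb R^s$ with finite first moment. For $\mu\in\mathcal M$ with marginal distribution functions $F_r^\mu$, consider
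$$\min\{\Phi_\mu(x):=g(x)+Q_\mu(Ax):x\in C\},\tag{2.1}$$
where $A$ is an $s\times m$ matrix and
$$Q_\mu(\chi):=\sum_{r=1}^s\int\big[q_r^+(z-\chi_r)^++q_r^-(\chi_r-z)^+\big]\,dF_r^\mu(z).$$
The vector $Ax$ is called the tender. We write $\varphi(\mu)$ for the optimal value and $\psi(\mu)$ for the solution set.

In the model of [6], $x$ collects thermal outputs, pumped storage operations and a contract. The cost is strictly convex quadratic in the online thermal outputs and linear in the other variables, and $C$ is a polytope. We wish to allow arbitrary convex cost curves, coupled costs, and nonlinear fuel or emission limits.

For a subspace $N$ and a function $h$, put
$$|v|_N:=\operatorname{dist}(v,N),\qquad R_h(x,y):=\tfrac12h(x)+\tfrac12h(y)-h\big(\tfrac{x+y}2\big).$$
Norms are Euclidean, and $X\subset\mathbb R^m$ is a convex polyhedron with nonempty interior.

**Definition 2.1**

A locally Lipschitz function $h:\mathbb R^m\to\mathbb R$ has *order* $\gamma\in[2,\infty)$ on $X$ if there are a subspace $N$ and a vector $c$ such that
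$$h(x+v)=h(x)+\langle c,v\rangle\qquad(x\in\mathbb R^m,\ v\in N),\tag{2.2}$$
and for every bounded $B\subset X$ there is $\sigma>0$ with
$$R_h(x,y)\ge\sigma|x-y|_N^\gamma\qquad(x,y\in B).\tag{2.3}$$

Such a function is convex on $X$. The definition is a quantitative form of Rockafellar's faithful convexity [10]. Our assumptions are as follows.

**(A1)** $q_r:=q_r^++q_r^->0$ for $r=1,\dots,s$.

**(A2)** There is a convex polyhedron $Y\subset X$ such that
$$g(x)=h_0(x)+\sum_{j=1}^lf_j(\langle b_j,x\rangle),\qquad C=\{x\in Y:h_i(x)\le0,\ i=1,\dots,k\}.$$
Each $f_j$ is convex and continuous on the interval $\{\langle b_j,x\rangle:x\in Y\}$. Each $h_i$, $0\le i\le k$, has order $\gamma_i$ on $X$, with subspace $N_i$ and vector $c_i$.

**(A3)** The set $\psi(\mu)$ is nonempty and bounded. There are $x_*\in\psi(\mu)$ and $\varepsilon,\rho>0$ such that, with $\chi_*:=Ax_*$,
$$F_r^\mu(b)-F_r^\mu(a)\ge\varepsilon(b-a)\qquad(\chi_{*r}-\rho\le a\le b\le\chi_{*r}+\rho,\ \ r=1,\dots,s).$$

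The hypotheses of [6, Theorem 3.5] imply (A1)–(A3) with $k=l=0$ and $\gamma_0=2$.

The next lemma supplies admissible functions $h_i$. Splitting off the linear part of a convex polynomial is a known device; see [2] and [16, Theorem 1.3].

**Lemma 2.2**

(a) A polynomial of degree at most $\gamma$, where $\gamma\ge2$ is an integer, that is convex on $\mathbb R^m$ has order $\gamma$ on $\mathbb R^m$.

(b) A real-analytic convex function on $\mathbb R^m$ has some finite order on every bounded $X$.

(c) A polynomial of degree at most three that is convex on $X$ has order 3 on $X$.

**Proof**

In each case (2.2) holds with $N:=\bigcap_{x\in\mathbb R^m}\ker\nabla^2h(x)$ and $c:=\nabla h(0)$.

(a), (b). For $z\in\mathbb R^m$ and a unit vector $e\perp N$, put $\omega(\tau):=R_h(z+\tau e,z-\tau e)$. This function is analytic, and it is nonnegative and nondecreasing for $\tau\ge0$.

Suppose $\omega\equiv0$. Then $h$ is affine on $z+\mathbb Re$. For every $x$, the convex function $\tau\mapsto h(x+\tau e)$ has the affine majorant $\frac12h(2x-z)+\frac12h(z+2\tau e)$ and is therefore affine. Since the Hessians are positive semidefinite, $e\in N$, a contradiction.

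So the Taylor coefficients $a_j(z,e)$ of $\omega$ at zero do not all vanish. Let $z$ range over a compact set. By continuity and compactness there are $a>0$ and an integer $\gamma\ge2$ with $\max_{j\le\gamma}|a_j(z,e)|\ge a$ for all $z,e$. In case (a), $\gamma$ can be taken to be the degree bound. Taylor's formula and the equivalence of norms on polynomials of degree at most $\gamma$ give constants $\kappa,M>0$ with
$$\omega(\tau)=\max_{0\le\theta\le1}|\omega(\theta\tau)|\ge\kappa a\tau^\gamma-M\tau^{\gamma+1}\qquad(0\le\tau\le1).$$
Hence $\omega(\tau)\ge\sigma\tau^\gamma$ for small $\tau$. By monotonicity this holds on any bounded range of $\tau\ge 0$, with a smaller $\sigma$. By (2.2), $R_h(x,y)=\omega(|x-y|_N/2)$ for $z=(x+y)/2$ and a suitable $e$. This proves (2.3).

(c). We may assume that $X$ is a polytope. Restricting $h$ to $N^\perp$ and projecting $X$ onto $N^\perp$, we may also assume $N=\{0\}$. The Hessian $H(x)$ is affine in $x$ and positive semidefinite on $X$, and
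$$R_h(x,y)=\tfrac1{16}\big\langle(H(x)+H(y))(y-x),y-x\big\rangle.$$
If (2.3) fails for $\gamma=3$, there are $x_n,y_n\in X$ with $t_n:=\|y_n-x_n\|>0$, $e_n:=(y_n-x_n)/t_n\to e$, and
$$\langle H(x_n)e_n,e_n\rangle+\langle H(y_n)e_n,e_n\rangle=o(t_n).$$

Let $Z$ be the convex hull of the vertices $z$ of $X$ with $H(z)e=0$. At every other vertex, $\langle H(z)e_n,e_n\rangle$ has a positive limit. So when $x_n$ and $y_n$ are written as convex combinations of vertices, the other vertices have total weight $o(t_n)$. It follows that $Z\ne\emptyset$ and that $x_n,y_n$ are within $o(t_n)$ of $Z$. Therefore $e$ is parallel to the affine hull of $Z$, on which $H(\cdot)e$ vanishes.

The constant third derivative $T$ of $h$ thus satisfies $T(e,e,\cdot)=H(z+e)e-H(z)e=0$, where $z\in Z$. Hence $\langle H(x)e,e\rangle$ does not depend on $x$, and it equals zero. This gives $H(x)e=0$ on $X$, and so on $\mathbb R^m$, contradicting $N=\{0\}$. •

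## 3 Stability analysis

Fix $\mu\in\mathcal M$ and assume (A1)–(A3). For $\nu\in\mathcal M$ define
$$d(\mu,\nu):=\sum_r\int|F_r^\mu-F_r^\nu|\,dz,\qquad d_K(\mu,\nu):=\sum_r\|F_r^\mu-F_r^\nu\|_\infty,$$
$$\Delta=\Delta(\mu,\nu):=\min\{d(\mu,\nu)^{1/2},d_K(\mu,\nu)\}.$$
The symbol $\lesssim$ denotes an inequality up to a constant factor that is independent of $\nu$ and of the points under consideration.

Let $I$ be the set of those $i\in\{1,\dots,k\}$ for which $h_i$ vanishes on all of $\psi(\mu)$. Call $J\subset\{1,\dots,k\}$ a *multiplier set* if there are $\lambda_i>0$, $i\in J$, with
$$\mathcal L(x):=\Phi_\mu(x)+\sum_{i\in J}\lambda_ih_i(x)\ge\varphi(\mu)\qquad(x\in C).\tag{3.1}$$
The empty set is always a multiplier set, and every multiplier set is contained in $I$.

We begin with the tenders, using the strong convexity argument of [6], [12] and [13].

**Proposition 3.1**

Let $X$ be bounded and let $J$ be a multiplier set. For all $\nu\in\mathcal M$, $x\in\psi(\mu)$ and $x'\in\psi(\nu)$,
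$$Ax=\chi_*,\qquad\|Ax'-\chi_*\|\lesssim\Delta,\qquad|x'-x|_{N_i}^{\gamma_i}\lesssim\Delta^2\quad(i\in J\cup\{0\}).$$

**Proof**

The $r$-th summand of $Q_\mu$ has the right derivative $-q_r^++q_rF_r^\mu$. By (A1) and (A3), $Q_\mu$ is convex, and $Q_\mu-\frac\sigma2\|\cdot\|^2$ is convex on a cube around $\chi_*$ for some $\sigma>0$.

For $\chi'\in A(C)$ put $\omega(\theta):=Q_\mu(\chi_*+\theta(\chi'-\chi_*))$. Since $A(C)$ is bounded, the argument of $Q_\mu$ stays in the cube for $0\le\theta\le\theta_0$, where $\theta_0\in(0,\frac12]$ is independent of $\chi'$. Hence
$$R_{Q_\mu}(\chi_*,\chi')=\tfrac12\int_0^1\min\{\theta,1-\theta\}\,d\omega'(\theta)\ge\tfrac14\sigma\theta_0^2\|\chi'-\chi_*\|^2.$$

Let $x\in\psi(\mu)$ satisfy $Ax=\chi_*$, and let $x'\in C$. Put $\chi':=Ax'$ and $E:=\Phi_\mu(x')-\varphi(\mu)$. Applying (3.1) at the midpoint gives $R_{\mathcal L}(x,x')\le E/2$. All summands of $\mathcal L$ are convex on $Y$, so
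$$\|\chi'-\chi_*\|^2+\sum_{i\in J\cup\{0\}}|x'-x|_{N_i}^{\gamma_i}\lesssim E.\tag{3.2}$$
Taking $x=x_*$ and $x'\in\psi(\mu)$ shows that every point of $\psi(\mu)$ has the tender $\chi_*$.

If $x'\in\psi(\nu)$, then $\Phi_\nu(x')\le\Phi_\nu(x)$, and therefore
$$E\le\sum_rq_r\int_{\chi_{*r}}^{\chi'_r}(F_r^\mu-F_r^\nu)\,dz\lesssim\min\{d(\mu,\nu),\ \|\chi'-\chi_*\|\,d_K(\mu,\nu)\}.\tag{3.3}$$
Together, (3.2) and (3.3) give first $\|\chi'-\chi_*\|\lesssim\Delta$ and then $E\lesssim\Delta^2$. The last assertion follows from (3.2). •

To pass from tenders to solutions, we move two solutions towards each other without changing their tenders. For separable costs and linear constraints, this use of sign-compatible decompositions is classical [5], [7].

We need Hoffman's theorem [8]: for every matrix $B$ there is $\kappa$ such that each nonempty set $\{u:Bu\le b\}$ has distance at most $\kappa\|(Bu_0-b)^+\|$ from any given point $u_0$. Put $f:=g-h_0$.

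**Lemma 3.2**

Let $N$ be a subspace. For $x,x'\in Y$, the vector $v:=x'-x$ can be written as $v=u+w$, with $w\in N$ and $\|u\|\lesssim|v|_N$, such that for all $\theta,\theta'\in[0,1]$
$$x+\theta u+\theta'w\in Y,\qquad f(x+\theta w)+f(x'-\theta w)\le f(x)+f(x').$$

**Proof**

Let $a$ run through the vectors $b_j$ and the normals of a finite system of inequalities describing $Y$. Choose $s_a\in\{-1,1\}$ with $s_a\langle a,v\rangle\ge0$, and let $P$ be the orthogonal projection onto $N^\perp$. The system
$$Pu=Pv,\qquad0\le s_a\langle a,u\rangle\le s_a\langle a,v\rangle\quad\text{for all }a$$
has the solution $u=v$. At $u=0$ only the equation can be violated, and its residual has norm $|v|_N$. Only finitely many coefficient matrices occur. Hoffman's theorem therefore yields a solution with $\|u\|\lesssim|v|_N$. Put $w:=v-u$.

Each number $\langle a,x+\theta u+\theta'w\rangle$ lies between $\langle a,x\rangle$ and $\langle a,x'\rangle$, which proves membership in $Y$. The numbers $\langle b_j,x+\theta w\rangle$ and $\langle b_j,x'-\theta w\rangle$ lie between $\langle b_j,x\rangle$ and $\langle b_j,x'\rangle$ and have the same sum as these endpoints. Convexity of $f_j$ gives the inequality. •

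Let $X$ be bounded. For $\chi\in A(C)$ the set
$$S(\chi):=\operatorname{argmin}\{g(x):x\in C,\ Ax=\chi\}$$
is nonempty, compact and convex, and $S(\chi_*)=\psi(\mu)$. Call a pair $x\in S(\chi_*)$, $x'\in S(\chi')$ *tight* if $x$ is the point of $S(\chi_*)$ nearest to $x'$, or $x'$ is the point of $S(\chi')$ nearest to $x$.

We write $h_0\in C^{2,1}$ if $h_0$ has a locally Lipschitz Hessian. By Proposition 3.1 with $\nu=\mu$, differences of points of $\psi(\mu)$ lie in $N_0$. So if $h_0\in C^{2,1}$, then by (2.2) the positive semidefinite matrix $H:=\nabla^2h_0(x)$ is the same for all $x\in\psi(\mu)$. Finally, put
$$\beta:=\min\Big\{1,\frac2{\gamma_0-1}\Big\}.$$

The next lemma is the main step. If the difference of a tight pair is close to a subspace of $\ker A$, then it is either small or close to a strictly smaller subspace.

**Lemma 3.3**

Let $X$ be bounded and let $N\subset\ker A$ be a subspace. Assume $N\subset N_0$ or $h_0\in C^{2,1}$. For every tight pair, $v:=x'-x$ satisfies either $\|v\|\lesssim|v|_N$ or
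$$N\not\subset N',\qquad|v|_{N\cap N'}\lesssim|v|_N^\zeta\tag{3.4}$$
for one of the following choices:

(i) $N'=N_i$ and $\zeta=1/\gamma_i$, with $1\le i\le k$;

(ii) $N'=c_i^\perp$ and $\zeta=1$, with $1\le i\le k$;

(iii) $N'=N_0$ and $\zeta=\beta$;

(iv) $N'=\ker H$ and $\zeta=1$.

Cases (iii) and (iv) occur only if $N\not\subset N_0$.

**Proof**

Put $\eta:=|v|_N$ and take $v=u+w$ from Lemma 3.2, so that $\|u\|\lesssim\eta$. Equivalence of norms on $\mathbb R^m/(N\cap N')$ gives $|v|_{N\cap N'}\lesssim|v|_N+|v|_{N'}$. Also $\eta\lesssim\eta^\zeta$, since $X$ is bounded. For the estimate in (3.4) it therefore suffices to show $|v|_{N'}\lesssim\eta^\zeta$ or $|w|_{N'}\lesssim\eta^\zeta$.

The points $y:=x+w/2$ and $y':=x'-w/2$ lie in $Y$.

*Step 1: one of $y,y'$ is infeasible.* Suppose $h_i(y)>0$ for some $i\ge1$. Since $x+w=x'-u$ and $h_i(x')\le0$, Lipschitz continuity gives $h_i(x+w)\lesssim\eta$.

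If $N\not\subset N_i$, then
$$|w|_{N_i}^{\gamma_i}\lesssim R_{h_i}(x,x+w)\le\tfrac12h_i(x+w)\lesssim\eta,$$
which gives (i). If $N\subset N_i$, then by (2.2)
$$0<h_i(y)-h_i(x)=\tfrac12\langle c_i,w\rangle=h_i(x+w)-h_i(y)\lesssim\eta.$$
Thus $N\not\subset c_i^\perp$, and (ii) holds.

If $h_i(y')>0$, the same argument applies with $(x,x',u,w)$ replaced by $(x',x,-u,-w)$. From now on assume $y,y'\in C$.

*Step 2: the exchange.* For $0\le\theta\le\frac12$, the points $x+\theta w$ and $x'-\theta w$ lie in $C$ and have the tenders $\chi_*$ and $\chi'$. Both brackets below are therefore nonnegative, and Lemma 3.2 gives
$$\begin{aligned}0&\le[g(x+\theta w)-g(x)]+[g(x'-\theta w)-g(x')]\\&\le h_0(x+\theta w)-h_0(x)+h_0(x'-\theta w)-h_0(x').\end{aligned}\tag{3.5}$$
If $N\subset N_0$, the last expression is zero. Then $y\in S(\chi_*)$ and $y'\in S(\chi')$. Since $x'-y=y'-x=(v+u)/2$, tightness yields $\|v\|\le\|v+u\|/2$. Hence $\|v\|\le\|u\|\lesssim\eta$.

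It remains to treat $N\not\subset N_0$, in which case $h_0\in C^{2,1}$. Put $\xi:=\nabla h_0(x')-\nabla h_0(x)$. Dividing (3.5) by $\theta$ and letting $\theta\downarrow0$ gives
$$\langle\xi,w\rangle\le0.\tag{3.6}$$
For $x+z\in X$ define
$$r(z):=\nabla h_0(x+z)-\nabla h_0(x)-Hz.$$
Then $\|r(z)\|\lesssim\|z\|^2$, and (2.2) implies $r(z)\perp N_0$.

*Step 3: $N\subset\ker H$.* Here $Hw=0$. By (2.3), the gradient inequality at $x+u$ and at $x'$, and (3.6),
$$\begin{aligned}|w|_{N_0}^{\gamma_0}&\lesssim4R_{h_0}(x+u,x')\le\langle\nabla h_0(x')-\nabla h_0(x+u),w\rangle\\&=\langle\xi-Hu-r(u),w\rangle\le-\langle r(u),w\rangle\lesssim\eta^2|w|_{N_0}.\end{aligned}$$
So $|w|_{N_0}\lesssim\eta^{2/(\gamma_0-1)}\lesssim\eta^\beta$, which gives (iii).

*Step 4: $N\not\subset\ker H$.* We have $\xi=\bar Hv$, where $\bar H:=\int_0^1\nabla^2h_0(x+\theta v)\,d\theta$ is positive semidefinite and uniformly bounded. By (3.6),
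$$\|\xi\|^2\lesssim\langle\xi,v\rangle\le\langle\xi,u\rangle\lesssim\|\xi\|\eta.$$
Hence $\|\xi\|\lesssim\eta$ and $\langle\xi,v\rangle\lesssim\eta^2$.

Put $a:=\langle Hv,v\rangle^{1/2}$, so that $a\lesssim|v|_{\ker H}\lesssim a$. Lemma 3.2, applied with the subspace $\ker H$, gives $u_1$ with $Hu_1=Hv$, $\|u_1\|\lesssim a$, and $x+\theta u_1\in Y$ for $0\le\theta\le1$. In particular, $\langle Hu_1,v\rangle=\langle Hu_1,u_1\rangle=a^2$ and $\|v-\theta u_1\|\le\operatorname{diam}X$. Monotonicity of $\nabla h_0$ between $x'$ and $x+\theta u_1$ now gives, with a constant $K$ independent of $\theta$,
$$0\le\langle\xi-\theta Hu_1-r(\theta u_1),\,v-\theta u_1\rangle\le K(\eta^2+\eta a)-\theta(1-\theta)a^2+K\theta^2a^2.$$
The choice $\theta=1/(2K+2)$ yields $a^2\lesssim\eta^2+\eta a$. Hence $a\lesssim\eta$, which gives (iv). •

For a subspace $N$, let $\Gamma(N)$ be the largest product $\gamma_{i_1}\cdots\gamma_{i_n}$ over all sequences of indices in $I$ with
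$$N\supsetneq N\cap N_{i_1}\supsetneq\dots\supsetneq N\cap N_{i_1}\cap\dots\cap N_{i_n}.$$
The empty product is 1. No index can be repeated, so $\Gamma(N)\le\gamma_1\cdots\gamma_k$.

**Theorem 3.4**

Assume (A1)–(A3), and define $\alpha\in(0,1]$ in either of the following ways.

(a) If $h_0\in C^{2,1}$, put
$$\alpha:=\frac{2}{\max\{2,\gamma_0-1\}\,\Gamma(\ker A)}.$$

(b) For any multiplier set $J$, put
$$\alpha:=\frac2{\gamma_J\,\Gamma(N_J)},\qquad\gamma_J:=\max_{i\in J\cup\{0\}}\gamma_i,\qquad N_J:=\ker A\cap\bigcap_{i\in J\cup\{0\}}N_i.$$

Then there are $L,\delta>0$ such that, for every $\nu\in\mathcal M$ with $\Delta(\mu,\nu)<\delta$, the set $\psi(\nu)$ is nonempty and
$$d_H(\psi(\mu),\psi(\nu))\le L\min\big\{d(\mu,\nu)^{\alpha/2},\ d_K(\mu,\nu)^\alpha\big\}.\tag{3.7}$$
If $C$ is bounded, $L$ can be chosen so that (3.7) holds for all $\nu\in\mathcal M$.

**Proof**

*Step 1.* We first assume that $X$ is bounded, and we form $\Gamma$ with all constraints rather than only those in $I$.

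The set $\psi(\nu)$ is nonempty, and it is the union of the sets $S(\chi')$ with $\chi'\in A(\psi(\nu))$. So it suffices to show $\|v\|\lesssim\Delta^\alpha$ for $v=x'-x$, where $(x,x')$ is a tight pair with $x'\in\psi(\nu)$.

Start with $N:=\ker A$ in case (a) and with $N:=N_J$ in case (b). Apply Lemma 3.3. Whenever (3.4) occurs, replace the current subspace by its intersection with $N'$ and apply the lemma again. The dimension drops each time, so the first alternative of the lemma occurs after at most $m$ replacements. Only finitely many subspaces can arise, so the constants are uniform.

Cases (ii) and (iv) do not change the exponent. Case (iii) occurs at most once, and never in case (b). The indices occurring in case (i) form a sequence of the kind used to define $\Gamma$. Since $v$ is bounded, exponents may be lowered at the cost of a constant. Consequently
$$\|v\|\lesssim|v|_{\ker A}^{\beta/\Gamma(\ker A)}\ \text{ in case (a)},\qquad\|v\|\lesssim|v|_{N_J}^{1/\Gamma(N_J)}\ \text{ in case (b)}.$$
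Proposition 3.1 and $\Delta\le s$ give $|v|_{\ker A}\lesssim\Delta$ and $|v|_{N_J}\lesssim\Delta^{2/\gamma_J}$. Hence $\|v\|\lesssim\Delta^\alpha$.

*Step 2.* Let $X$ still be bounded. We show that the constraints outside $I$, if there are any, do not affect the exponent. Let $h$ be their pointwise maximum. Averaging suitable solutions gives $\bar x\in\psi(\mu)$ with $h(\bar x)=-2a<0$.

Delete these constraints, and let $\tilde\psi$ be the solution map of the relaxed problem. The two feasible sets agree near $\bar x$. By convexity, $\bar x$ still minimizes both $\Phi_\mu$ and $\mathcal L$, so (A3) and (3.1) persist. Step 1 gives
$$\vartheta:=d_H(\tilde\psi(\mu),\tilde\psi(\nu))\lesssim\Delta^\alpha.$$

Let $\Lambda$ be a Lipschitz constant of $h$ on $X$, and let $\Delta$ be so small that $\Lambda\vartheta\le a$. Then $\tilde\psi(\nu)$ contains a point $\bar x'$ with $h(\bar x')\le-a$. Therefore $\psi(\nu)=\tilde\psi(\nu)\cap\{h\le0\}$, and the same identity holds for $\mu$.

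Given $x\in\psi(\mu)$, choose $\tilde x\in\tilde\psi(\nu)$ within distance $\vartheta$ of $x$. Then $h(\tilde x)\le\Lambda\vartheta$. With $\theta:=\Lambda\vartheta/a$, the point $(1-\theta)\tilde x+\theta\bar x'$ lies in $\psi(\nu)$, and its distance from $x$ is at most $\vartheta+\theta\operatorname{diam}X$. The same argument works in the other direction, using $\bar x$. Thus $d_H(\psi(\mu),\psi(\nu))\lesssim\vartheta$.

*Step 3.* In general, intersect $X$ and $Y$ with a cube whose interior contains $\psi(\mu)$. This leaves $\psi(\mu)$ and $I$ unchanged and preserves the assumptions. For small $\Delta$, the previous steps place the solution set of the truncated problem for $\nu$ in the interior of the cube. By convexity it then equals $\psi(\nu)$. This proves (3.7).

If $C$ is bounded, then $\psi(\nu)$ is always nonempty and the left side of (3.7) is at most $\operatorname{diam}C$. Enlarging $L$ covers the case $\Delta\ge\delta$. •

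Lemma 2.2(a) and Theorem 3.4(a) give the exponent (1.2). We next record cases in which the exponent of (1.1) is retained.

**Corollary 3.5**

Assume (A1)–(A3). Estimate (3.7) holds with $\alpha=1$ in each of the following cases, whatever the functions $f_j$ are.

(a) $k=0$, and $h_0$ is a polynomial of degree at most three. Here it suffices that $h_0$ be convex on $C$.

(b) All of $h_0,\dots,h_k$ have order 2, and $I$ is a multiplier set (strict complementarity).

(c) $h_0$ has order 2, and $\ker A\cap N_0\subset N_i$ for all $i\in I$.

**Proof**

For (a), pass to coordinates in the affine hull of $C$. The constant that then appears in the tender is absorbed by translating $\mu$ and $\nu$, which does not change $\Delta$. Apply Lemma 2.2(c) with $X=Y=C$, and then Theorem 3.4(a). For (b) and (c), apply Theorem 3.4(b) with $J=I$ and $J=\emptyset$, respectively. In both cases $\Gamma(N_J)=1$. •

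Case (a) contains [6, Theorem 3.5] and covers the dispatch model with arbitrary continuous convex cost curves. Case (c) covers the original quadratic costs together with any number of limits on the online thermal outputs given by globally convex polynomial or analytic functions.

The following example shows that (1.2) cannot be improved. Its chain of constraints is standard in the theory of error bounds; see [2, Example 3.1]. The cost function produces the factor $\gamma_0-1$.

**Example 3.6**

Let $\gamma_0,\dots,\gamma_k\ge2$ be even, and put $\alpha:=\beta/(\gamma_1\cdots\gamma_k)$. Take $x=(\chi,y_0,\dots,y_k)$, $X=\mathbb R^{k+2}$, $Y=[-1,1]^{k+2}$, $Ax=\chi$ and $q^+=q^-=1$. Let $h_i(x):=y_i^{\gamma_i}-y_{i-1}$ for $i\ge1$, and let $g(x)=h_0(x):=p(\chi,y_0)$, where
$$p(\chi,y):=\begin{cases}(\chi-y)^2,&\gamma_0=2,\\\chi^2(8-y+y^2)+2(\chi^2+y^2)^{\gamma_0/2},&\gamma_0\ge4.\end{cases}$$

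The polynomial $p$ is convex on $\mathbb R^2$. Indeed, for $\gamma_0\ge4$ the second derivative of its first summand in the direction $(a,b)$ is
$$2(8-y+y^2)a^2+4\chi(2y-1)ab+2\chi^2b^2\ge(14+6y-6y^2)a^2.$$
That of the second summand is at least $2\gamma_0|y|^{\gamma_0-2}a^2\ge8(y^2-1)a^2$. The sum is at least $(6+6y+2y^2)a^2\ge0$.

There is $c>0$ such that for each small $t>0$ some $y(t)\in(0,\frac12)$ satisfies
$$\partial_yp(t,y(t))=0,\qquad y(t)\ge ct^\beta,\qquad0\le\pi(t):=\partial_\chi p(t,y(t))\le20t.\tag{3.8}$$
For $\gamma_0=2$, take $y(t)=t$. For $\gamma_0\ge4$, the first condition reads
$$2\gamma_0\,y\,(t^2+y^2)^{\gamma_0/2-1}=t^2(1-2y).$$
This equation has a root $y(t)\in(0,\frac12)$, and $y(t)\to0$ as $t\to0$. For small $t$ it follows that $(t^2+y(t)^2)^{(\gamma_0-1)/2}\ge t^2/(4\gamma_0)$. Since $\beta<1$, this gives the lower bound on $y(t)$. The bound on $\pi$ follows from $\pi(t)/t\to16$.

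The point
$$x(t):=\big(t,\ y(t),\ y(t)^{1/\gamma_1},\ \dots,\ y(t)^{1/(\gamma_1\cdots\gamma_k)}\big)$$
is feasible, and $t^\alpha\lesssim\|x(t)\|$. By (3.8) and convexity, it belongs to $\psi(\nu)$ whenever
$$-\pi(t)\in\partial Q_\nu(t)=[2F^\nu(t-)-1,\ 2F^\nu(t)-1].\tag{3.9}$$

Let $\mu$ be uniform on $[-1,1]$. Then $\psi(\mu)=\{0\}$, and (A1)–(A3) hold. Obtain $\nu_t$ from $\mu$ by moving the mass of $[-20t,t]$ to the point $t$. The interval in (3.9) becomes $[-20t,t]$, so
$$t^\alpha\lesssim d_H(\psi(\mu),\psi(\nu_t)),\qquad d(\mu,\nu_t)^{1/2}=d_K(\mu,\nu_t)=\tfrac{21}2t.$$
Thus neither exponent in (3.7) can be increased for this model.

In Corollary 3.5(a), degree three cannot be replaced by degree four.

**Example 3.7**

Let $g(\chi,y):=\chi^2(1+y^2)$ and $C:=[-1,1]\times[-\frac12,\frac12]$. The Hessian has nonnegative diagonal entries and determinant $4\chi^2(1-3y^2)$, so $g$ is convex on $C$. Take the tender, the recourse costs, $\mu$ and $\nu_t$ from Example 3.6. Then $\psi(\mu)=\{0\}\times[-\frac12,\frac12]$. For small $t>0$, the unique minimizer of $\chi^2+Q_{\nu_t}(\chi)$ is $t$, and so $\psi(\nu_t)=\{(t,0)\}$. The Hausdorff distance stays at least $\frac12$ as $t\to0$.

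**Remark 3.8**

Simple recourse was used only in Proposition 3.1, to obtain strong convexity of $Q_\mu$ near $\chi_*$ and the bound (3.3). The proof of Theorem 3.4 therefore applies to any finite convex functions $Q_\mu,Q_\nu$ with $Q_\mu$ strongly convex near $\chi_*$. It gives $d_H\le L\Delta^\alpha$ for small
$$\Delta:=\min\big\{\|Q_\mu-Q_\nu\|_\infty^{1/2},\ \operatorname{Lip}(Q_\mu-Q_\nu)\big\}.$$
This includes complete recourse under the strong convexity assumption of [12] and [13].

## 4 Distribution estimates and rates of convergence

Suppose that $\mu$ is estimated from $n$ independent observations by $\hat\mu_n\in\mathcal M$, and that
$$\mathrm E\,d_K(\mu,\hat\mu_n)=O(n^{-1/2}).\tag{4.1}$$
The empirical distribution always satisfies (4.1), by the Dvoretzky–Kiefer–Wolfowitz inequality [4]. By [6, Proposition 4.2(b)], kernel estimates satisfy it if, for some integer $j\ge1$:

- each $F_r^\mu$ has a bounded continuous $j$-th derivative;
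- the kernel is a probability density with a finite $j$-th absolute moment and vanishing moments of orders $1,\dots,j-1$;
- the bandwidth is $O(n^{-1/(2j)})$.

Expectations are understood as outer expectations where necessary.

**Proposition 4.1**

Assume (A1)–(A3) and (4.1), let $C$ be bounded, and let $\alpha$ be as in Theorem 3.4. Then
$$\mathrm E\,d_H(\psi(\mu),\psi(\hat\mu_n))=O(n^{-\alpha/2}).$$

**Proof**

By the global form of (3.7) and Jensen's inequality, the left side is at most $L\,(\mathrm E\,d_K(\mu,\hat\mu_n))^\alpha$. •

For the quadratic dispatch model, [6] gives the rate $n^{-1/4}$, and the rate $n^{-1/2}$ follows from [13]. Proposition 4.1 gives $n^{-1/2}$ for every model of Corollary 3.5 with bounded $C$.

The slower rates for $\alpha<1$ cannot be avoided in the worst case by choosing another estimator. We show this with Le Cam's two-point method (see [17, Chapter 2]).

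**Proposition 4.2**

Take the model and the exponent $\alpha$ of Example 3.6, and let $\mu_\tau$ have the density $(1+\tau z)/2$ on $[-1,1]$. There is $c>0$ with the following property. For every large $n$ there is $\tau_n\in(0,n^{-1/2}]$ such that $\mu_0$ and $\mu_{\tau_n}$ satisfy (A3), and every measurable estimator $\Psi_n$ with nonempty compact values, based on $n$ independent observations, satisfies
$$\max_{\tau\in\{0,\tau_n\}}\mathrm E_\tau\,d_H(\Psi_n,\psi(\mu_\tau))\ge c\,n^{-\alpha/2}.$$

**Proof**

Put $t:=n^{-1/2}/50$ and $\tau_n:=2(t+\pi(t))/(1-t^2)$. By (3.8), $0<\tau_n\le n^{-1/2}$. Moreover,
$$Q_{\mu_{\tau_n}}'(t)=t-\tfrac12\tau_n(1-t^2)=-\pi(t).$$
By (3.9), $x(t)\in\psi(\mu_{\tau_n})$. Hence $\mu_{\tau_n}$ satisfies (A3), and $D_n:=d_H(\psi(\mu_0),\psi(\mu_{\tau_n}))$ satisfies $n^{-\alpha/2}\lesssim D_n$.

The likelihood ratio $\ell:=\prod_{i=1}^n(1+\tau_nz_i)$ obeys
$$\mathrm E_0(\ell-1)^2=(1+\tau_n^2/3)^n-1\le e^{1/3}-1<1.$$
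Therefore $\mathrm E_0\min\{1,\ell\}=1-\frac12\mathrm E_0|\ell-1|\ge\frac12$. By the triangle inequality for $d_H$, the sum of the two risks is at least $D_n\,\mathrm E_0\min\{1,\ell\}\ge D_n/2$. •
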